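\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\eps}{\epsilon}
\newenvironment{pfof}[1]{\begin{proof}[\textbf{Proof of #1}]}{\end{proof}}

\title{Supply Uncertainty Does Not Guarantee Efficiency\\ in Large Demand-Function Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
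\maketitle

\begin{abstract}
Market-clearing mechanisms can have inefficient Nash equilibria however many bidders take part. The standard remedy is uncertain supply. It drives the Price of Anarchy (PoA) to 1 for one good (Swinkels), and for several goods when valuations and bids are gross substitutes (Cole and Tao). We ask whether it works in the classical competitive mechanism, where bids are arbitrary continuous demand functions. We study auctions of $m$ divisible goods to $N$ quasi-linear bidders under a price ceiling.
\begin{itemize}
\item It does not. There are arbitrarily large auctions with gross substitutes valuations in which a single bid profile is an exact Nash equilibrium for \emph{every} supply density on a box with sides $\Theta(N)$, under every rule for choosing among clearing prices. The optimal welfare exceeds its welfare by a factor arbitrarily close to $3/2$ with two goods, and to $2$ with many goods. With many goods the same loss occurs when all bids come from concave monotone utility functions, in $\eps$-equilibria for every $\eps>0$.
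\item The factor 2 is tight. Assume independent private values, bounded demands and marginal values, a fixed number of goods, optimal welfare $\Omega(N)$, smooth supply noise of size between $\omega(1)$ and $o(N)$, and prices chosen from aggregate excess demand alone. Then the limiting PoA is at most 2.
\item Under the same assumptions, if each bidder is also absent independently with constant probability, the PoA tends to 1. This needs no substitutability or convexity of valuations or bids. Uncertain attendance without supply noise gives no such guarantee for approximate equilibria.
\end{itemize}
\end{abstract}

\section{Introduction}

Why should a small bidder in a large market take prices as given? Size alone is not a reason. If the supply is known exactly, the other bids can be arranged so that one extra unit of demand causes a jump in prices, and this threat supports inefficient equilibria in markets of any size.

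The usual response is that such threats are fragile. When the supply is random, a change in one bid looks like a small change in supply, so it should rarely move prices by much. Swinkels~\cite{Swinkels} proved this for one good. Cole and Tao~\cite{ColeTao} proved it for Walrasian auctions of several goods, where the Price of Anarchy (PoA) tends to 1 provided that the valuations \emph{and the bids} are gross substitutes. The intuition makes no mention of substitutes, and one might expect it to apply to the competitive mechanism in general, in which each bidder submits any demand function and the auctioneer finds prices that clear the market.

This paper shows that the intuition is wrong, finds the factor by which it fails, and gives a form of uncertainty that does work.

\paragraph{Uncertain Supply}
Two goods are enough for a counterexample. Suppose some bidders want good 0 and have no use for good 1. We arrange the bids so that each of them faces the following situation. Good 0 is cheap if the amount of good 1 that she leaves to the others is an integer plus an offset assigned to her. Otherwise good 0 is prohibitively expensive. Her best response is to buy the fractional part of the supply of good 1, measured from her offset, and waste it. She can do so without knowing the supply, because the price of good 1 reveals it. The threat is periodic in the supply, so widening the supply distribution does not weaken it.

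The difficulty is that every bidder must be willing to play her part in the threats against all the others. We show that this can be arranged exactly: at almost every realized supply, no bidder regrets her bid. The clearing price is unique there, so the auctioneer cannot help by selecting another one. With many goods, nearly half of the welfare is lost.

One might suspect that this requires bids which no rational consumer could have. It does not, if bidders ignore arbitrarily small gains. We obtain the same loss when every bid is the demand function of a concave monotone utility.

We also show that half is the most that can be lost in the limit. This upper bound needs smooth supply noise that is large for one bidder and small for the market, independent bounded valuations, and a mechanism that looks only at aggregate excess demand.

\paragraph{Uncertain Supply and Attendance}
In the example, a constant fraction of the bidders are pivotal: if one of them stayed away, the price of good 0 would jump. This is impossible when bidders really do stay away at random. Under the assumptions of the upper bound, we show that adding uncertain attendance makes the PoA tend to 1, with no structural condition on valuations or bids. The two kinds of uncertainty do different jobs. Attendance noise lets a typical bidder withdraw her bid without moving expected prices, and supply noise lets her place a new order without moving them.

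\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the model and Section~\ref{sec:results} states the results. The two lower bounds are proved in Sections~\ref{sec:exact} and~\ref{sec:rational}, and the upper bounds in Section~\ref{sec:upper}. Three short proofs are in the appendix.

\subsection{Related Work}

The closest work is that of Cole and Tao~\cite{ColeTao}, who studied large versions of the Walrasian mechanism of Babaioff et al.~\cite{BLNP}. Their goods are indivisible, and they allow any overbidding and any selection among Walrasian prices. Our goods are divisible and our bids are unrestricted, so our results neither contradict nor contain theirs. The valuations in our two main constructions are gross substitutes; the inefficiency comes from the freedom in the bids.

Feldman et al.~\cite{FILRS} proved that simultaneous uniform-price auctions become efficient for general valuations when attendance is uncertain. They also showed that uncertain supply is not enough for that format, because a bidder cannot shift her demand toward the good that turns out to be plentiful. That friction is absent from the competitive mechanism, and our examples work for a different reason. Other recent work on large markets treats first-price auctions~\cite{HSV} and ordinal assignment~\cite{Nguyen}.

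The incentive to misreport demand in a large economy was first studied by Roberts and Postlewaite~\cite{RP}. Otani and Sicilian~\cite{OS} showed that, without uncertainty, non-competitive equilibria survive replication. Wilson~\cite{Wilson} and Back and Zender~\cite{BZ} constructed low-price equilibria in auctions of one divisible good, and the power functions in Section~\ref{sec:exact} come from this line of work. Klemperer and Meyer~\cite{KM} used uncertainty to narrow the set of equilibria in schedules. Jackson and Manelli~\cite{JM} obtained convergence to competitive outcomes from regularity conditions involving the reported economy. Al-Najjar and Smorodinsky~\cite{AS07} obtained approximate efficiency when each agent is truthful with positive probability. Our positive result assumes neither regularity nor that anyone is ever truthful. On the other hand, it concerns quasi-linear auctions rather than general exchange economies.

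We use three known ideas. Few players can be pivotal when their actions are independent~\cite{MP,FLP,AS00}. In a Bayesian game, a player can choose a deviation by resampling the other types~\cite{Roughgarden,ST}. Finally, a demand function remains rational when it is multiplied by a positive function of prices. This is the idea behind Debreu's theorem on excess demand~\cite{Debreu,Geanakoplos}; we prove the version we need with a formula in the style of Afriat~\cite{Afriat}.

\section{Preliminaries}
\label{sec:prelim}

Inequalities between vectors hold coordinatewise, $\one$ is the all-ones vector, and $|x|$ is the $\ell_1$ norm. For a closed interval $Q$, we write $[y]_Q$ for the point of $Q$ nearest to $y$.

\subsection{Definitions for Demand-Function Auctions}

\begin{definition}
An \emph{auction} has $N$ bidders, $m$ divisible goods with supply $s\in\R_+^m$, a price ceiling $C$ and a demand bound $k$. Bidder $i$ has a monotone valuation $v_i:\R_+^m\to\R_+$ with $v_i(0)=0$. Units of any good beyond the first $k$ add no value, and marginal values are at most the ceiling: $|v_i(x)-v_i(y)|\le C|x-y|$. Her utility for bundle $x$ at prices $p$ is $v_i(x)-p\cdot x$.
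\end{definition}

\begin{definition}
A \emph{bid} is a continuous function $b_i:[0,C]^m\to\R_+^m$. A constant bid is a \emph{market order}. Let $D=\sum_i b_i$. Prices $p$ \emph{clear} the market if, for each $j$,
\[
D_j(p)\ge s_j \text{ when } p_j>0, \qquad\text{and}\qquad D_j(p)\le s_j \text{ when } p_j<C .
\]
A \emph{competitive mechanism} chooses clearing prices $p$, possibly at random, and sells $b_i(p)$ to bidder $i$ at these prices. A good that is overdemanded at the ceiling is rationed in proportion to demand. The mechanism is \emph{aggregative} if the distribution of $p$ depends only on the excess demand function $D(\cdot)-s$.
\end{definition}

Clearing prices are the fixed points of the map $p\mapsto([p_j+D_j(p)-s_j]_{[0,C]})_j$, so they exist. Choosing the lexicographically lowest clearing prices is an example of an aggregative mechanism.

We will use two facts repeatedly. A good with a positive price sells out, so the revenue is $p\cdot s$. Also, giving up some of a good priced at $C$ never lowers a bidder's utility.

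\begin{definition}
A bid $b$ is \emph{rational} if there is a continuous concave function $U(x,y)$ on $\R_+^m\times\R$, nondecreasing in the goods $x$ and strictly increasing in money $y$, such that $b(p)$ maximizes $U(x,-p\cdot x)$ for every $p\in[0,C]^m$, and is the only maximizer when all prices are positive.
\end{definition}

\subsection{Uncertainty and Equilibria}

The valuations and the supply are mutually independent random variables. Each bidder sees only her own valuation, and may randomize her bid privately. All strategies and mechanisms are measurable. In an \emph{$\eps$-equilibrium}, no bidder can raise her expected utility by more than $\eps$ by changing her strategy. The case $\eps=0$ is a Bayes-Nash equilibrium, or a Nash equilibrium if the valuations are deterministic. Any bid is allowed as a deviation.

We write $\SW$ for the expected total value of the allocation, $\OPT$ for the expected maximum total value, and $\Rev$ for the expected revenue. The PoA is the worst ratio $\OPT/\SW$ over Bayes-Nash equilibria.

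\begin{definition}
Attendance is \emph{$\delta$-uncertain} if each bidder is absent with probability at least $\delta$, independently of the other bidders and of the supply. An absent bidder has the zero valuation and submits the zero bid.
\end{definition}

\section{Our Results}
\label{sec:results}

\subsection{Lower Bounds}

For $m\ge2$ define
\[
r_m=1+\sup_{T\in\{1,2,\dots\}}\ \frac{T}{T+1}\left(1-\sqrt{\frac{2\ln T}{m-1}}\right).
\]
Taking $T=1$ shows that $r_m\ge3/2$, and taking $T=m$ shows that $r_m\ge 2-O(\sqrt{\log m/m})$.

In the next two theorems the valuations are deterministic and everyone attends. The valuations are concave and additive across goods, hence gross substitutes. They have demand bound $k=4$ and come from a finite list that does not depend on $N$. The ceiling is any fixed $C\ge m+1$. No bid in the profiles asks for more than 4 units of any good.

\begin{theorem}
\label{thm:exact}
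Let $m\ge2$ and $r<r_m$. For infinitely many $N$ there are an auction with $N$ bidders and $m$ goods, a box $S\subset[0,4N]^m$ with sides $\Theta(N)$, and a bid profile with the following properties for almost every $s\in S$.
\begin{enumerate}[i.]
\item The clearing prices are unique and lie in $(0,C)^m$.
\item No bidder gains by changing her bid, even if she knows $s$ and can choose among the resulting clearing prices.
\item The optimal welfare is at least $r$ times the welfare of the outcome.
\end{enumerate}
Hence, for every competitive mechanism and every supply density on $S$, the profile is a pure Nash equilibrium with $\OPT\ge r\cdot\SW$.
\end{theorem}

These equilibria involve overbidding, as is allowed in~\cite{ColeTao}. But by (ii), utilities are nonnegative at almost every supply.

\begin{theorem}
\label{thm:rational}
For every $r<2$ there is an $m$ such that, for infinitely many $N$, there are an auction with $N$ bidders and $m$ goods and a box $S\subset[0,4N]^m$ with sides $\Theta(N)$ with the following property. For every supply density on $S$ and every $\eps>0$, some profile of rational bids has unique clearing prices at each $s\in S$, is an $\eps$-equilibrium of every competitive mechanism, and has $\OPT\ge r\cdot\SW$.
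\end{theorem}

The auction does not depend on $\eps$. Suppose it is repeated with fresh supplies, and the profile for $\eps=2^{-t}$ is played in round $t$. Then each bidder has total expected regret at most 1, yet the factor $r$ is lost in every round. So for rational bids there is no analogue of the regret-minimization guarantee for Walrasian auctions in~\cite{ColeTao}.

\subsection{Upper Bounds}

\begin{assumption}[Smooth Supply]
\label{ass:smooth}
The supply has a density $f$ on $\R^m$ that vanishes outside $[0,kN]^m$. There is a function $f^*$ with $\int f^*\le 1/L$ such that $|f(s+x)-f(s)|\le f^*(s)$ for all $s\in\R^m$ and $x\in[0,k]^m$.
\end{assumption}

Here $L$ plays the role of the largeness measure of~\cite{ColeTao}. Let $\sigma=\E|s-\E s|$, and for an $\eps$-equilibrium put
\[
\Delta=mkC\left(\frac NL+\sqrt N\right)+C\sigma+N\eps .
\]
For example, let $m,k,C$ be fixed, and let $s$ be uniform on a cube of side $\sqrt N$. We can take $f^*$ to be $N^{-m/2}$ within $\ell_\infty$ distance $k$ of the boundary of the cube, and zero elsewhere. Then $L=\Omega(\sqrt N)$ and $\sigma=O(\sqrt N)$, so $\Delta=O(\sqrt N)$ for exact equilibria.

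\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:smooth}, every $\eps$-equilibrium of an aggregative competitive mechanism satisfies the following.
\begin{enumerate}[i.]
\item $\SW\ge\frac12\OPT-\Delta$.
\item If attendance is $\delta$-uncertain, then $\SW\ge\OPT-\Delta/\sqrt\delta$.
\item If $m=1$ and the lowest clearing price is chosen, then $\SW\ge\OPT-\Delta$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) use only market orders as deviations. They therefore hold in any bidding language that contains market orders.

Call a sequence of auctions \emph{large} if $m,k,C$ are fixed, $N\to\infty$, Assumption~\ref{ass:smooth} holds with $L\to\infty$, $\sigma=o(N)$, and $\OPT=\Omega(N)$. The \emph{limiting PoA} for $m$ goods is the supremum, over large sequences with $m$ goods, of the limit superior of the PoA.

\begin{corollary}
For every aggregative competitive mechanism and every $m\ge2$, the limiting PoA lies in $[r_m,2]$. Its supremum over $m$ is exactly $2$. Over sequences in which attendance is $\delta$-uncertain for a fixed $\delta>0$, it equals $1$.
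\end{corollary}

For the lower bound, apply Theorem~\ref{thm:exact} with $s$ uniform on a cube of side $\sqrt N$ inside $S$. Its proof shows that $\OPT=\Omega(N)$.

Supply noise cannot be dropped from Theorem~\ref{thm:upper}(ii). The reason is a familiar failure of coordination among complementary buyers; compare~\cite{Hart}.

\begin{observation}
\label{obs:attendance}
For each $m$ there is a sequence of auctions with deterministic supply, $\frac12$-uncertain attendance and $\OPT=\Theta(N)$, in which every competitive mechanism has an $e^{-\Omega(N)}$-equilibrium with $\OPT\ge(m-o(1))\SW$.
\end{observation}

We leave two questions open: whether Theorem~\ref{thm:rational} holds with $\eps=0$, and whether the term $C\sigma$ is needed in Theorem~\ref{thm:upper}.

\section{Exact Equilibria under Uncertain Supply}
\label{sec:exact}

\subsection{Levies}

The goods are $0,1,\dots,h$, where $h=m-1$. Certain bidders, the \emph{victims}, want only good 0. To obtain it cheaply they will have to buy a bundle of goods $1,\dots,h$, which we call a \emph{levy}. A levy can never cost more than the victim's surplus from good 0. We therefore want levies whose average size is close to their maximum size.

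Fix a positive integer $T$ and a multiple $R\ge2h$ of $T$. Put
\[
\theta=\frac1R,\qquad \Gamma=\theta\Z^h,\qquad O=\Gamma\cap[0,1)^h,\qquad
K=\bigcup_{u=0}^{T-1}\Big(\Z^h+\frac uT\one\Big),\qquad H=\frac{h(T+1)}{2T}.
\]
Then $K\subset\Gamma$ and $h\theta\le\frac12<H\le h$. The elements of $O$ are the \emph{offsets}. We write $\lfloor s\rfloor$ for the result of rounding each coordinate of $s$ down to a multiple of $\theta$. In expressions concerning levies, a longer vector stands for its coordinates $1,\dots,h$.

\begin{lemma}
\label{lem:levy}
There are a vector $a\in[0,1)^h$ with $R^ha\in\Gamma$, and Lipschitz functions $\ell_o(t,\gamma)\in[0,1]^h$ for $o\in O$, defined for $t,\gamma\in\R^h$ with $0\le t-\gamma\le\theta\one$, such that:
\begin{enumerate}[i.]
\item The average of $\ell_o(t,\gamma)$ over $o\in O$ is $a+t-\gamma$.
\item If $\gamma\in\Gamma$, then $t-\ell_o(t,\gamma)\in K+o$.
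\item Let $W_o(s)=|\ell_o(s,\lfloor s\rfloor)|$. Then $W_o(s)\le H$, and $W_o(s)\le|s-\kappa|$ for every $\kappa\in K+o$ with $\kappa\le s$.
\item $|a|\ge h(1-\theta)/2-\sqrt{(h\ln T)/2}$.
\end{enumerate}
\end{lemma}

Both of our constructions will lose a factor of at least
\begin{equation}
\label{eq:ratio}
\Lambda=\frac{H+|a|}{H+(4h+6)\theta}.
\end{equation}
By (iv), for any $r<r_{h+1}$ we can choose first $T$ and then $R$ so that $\Lambda>r$.

\subsection{The Auction and the Bids}

Let $n$ be a multiple of $R^h$ with $\theta n>4$, and let $N=2n+1$. There are $n$ \emph{ordinary} victims, divided equally among the offsets, one \emph{special} victim, and $n$ \emph{dealers}. With $c=(\theta,1,\dots,1)$, the valuations are
\begin{equation}
\label{eq:values}
v_{\rm victim}(x)=H\min\{x_0,1\}+\theta\min\{x_0,4\},\qquad
v_{\rm dealer}(x)=\sum_{j=0}^h c_j\min\{x_j,4\}.
\end{equation}
The supply box is $S=\prod_j I_j$, and it lies inside a larger box $\prod_j J_j$:
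\begin{align*}
I_0&=[2N,3N], & I_j&=[n(a_j+3\theta),\,n(a_j+4\theta)],\\
J_0&=[3N/2,7N/2], & J_j&=[n(a_j+2\theta),\,n(a_j+5\theta)]\qquad(1\le j\le h).
\end{align*}
Each $J_j$ extends more than 4 beyond $I_j$ on both sides. For $j\ge1$ the endpoints of $J_j$ lie in $\theta\Z$, and this grid cuts $J_j$ into \emph{cells} of length $\theta$.

\paragraph{The potential}
The equilibrium prices will be $c-\nabla\Phi(s)$ for a very small convex function $\Phi(t)=\sum_{j=0}^h\Phi_j(t_j)$. Let $\Phi_0(t)=\eta t^N$ on $J_0$, with $\eta>0$ so small that $\Phi_0'\le\theta/2$. For $j\ge1$, let $\Phi_j$ be the continuous function on $J_j$ that vanishes at the left endpoint and has derivative $\eta' u\,t^{N-1}$ inside the $u$-th cell from the left, $u=1,2,\dots$. We choose $\eta'>0$ below. Each $\Phi_j$ is strictly convex, and for $j\ge1$ it has a kink between any two adjacent cells.

Let $Q_j$ be the closed interval between the one-sided derivatives of $\Phi_j$ at the two ends of $J_j$. For $q_j\in Q_j$, let $t_j(q_j)$ be the unique point of $J_j$ at which $q_j$ is a subgradient of $\Phi_j$. This function is continuous and nondecreasing. For $j\ge1$, $Q_j$ consists of closed \emph{cell intervals}, each mapped bijectively onto a cell, separated by \emph{gaps} on which $t_j$ is constant.

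For $j\ge 1$ define two more continuous functions of $q_j$. On a cell interval, $\gamma_j$ is the left end of the cell and $\rho_j=0$. Divide each gap into thirds.
\begin{itemize}
\item On the first third, $\gamma_j$ is constant and $\rho_j$ rises linearly to 1.
\item On the second, $\rho_j=1$ and $\gamma_j$ rises linearly by $\theta$.
\item On the last, $\gamma_j$ is constant and $\rho_j$ falls linearly to 0.
\end{itemize}
The \emph{surcharge} is $\rho=H\max_{j\ge1}\rho_j$. We always have $0\le t_j-\gamma_j\le\theta$, and
\begin{equation}
\label{eq:grid}
\rho<H\quad\Longrightarrow\quad\gamma\in\Gamma .
\end{equation}

Finally, let $\alpha_j(q_j)=q_jt_j-N\Phi_j(t_j)$ and $\alpha(q)=\sum_j\alpha_j(q_j)$. Then $\alpha_0=0$. For $j\ge1$, the function $\alpha_j$ is constant on each cell interval, because $t\Phi_j''=(N-1)\Phi_j'$ inside a cell. It is linear and increasing on each gap.

\paragraph{The bids}
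Given prices $p$, set $q_j=[1-p_j]_{Q_j}$ for $j\ge1$. This determines $\gamma$ and $\rho$. Then set $q_0=[\theta+\rho-p_0]_{Q_0}$ and $t=(t_j(q_j))_{j=0}^h$.

For goods $1,\dots,h$, an ordinary victim with offset $o$ demands $\ell_o(t,\gamma)$, the special victim demands $t-\gamma$, and the dealers share the rest of $t$ equally. By Lemma~\ref{lem:levy}(i) the victims demand at most $n(a_j+\theta)+\theta\le t_j$ of good $j$. So all these demands lie in $[0,4]$.

For good 0, each bidder other than the special victim demands the amount $b_{i0}$ that gives $q\cdot b_i=\Phi(t)$. The special victim demands the rest of $t_0$. Thus
\begin{equation}
\label{eq:identity}
\sum_ib_i(p)=t,\qquad
q\cdot b_i(p)=\begin{cases}\Phi(t)+\alpha(q)&\text{for the special victim,}\\ \Phi(t)&\text{for everyone else.}\end{cases}
\end{equation}
For a non-special bidder,
\[
b_{i0}-\frac{t_0}{N}=\frac1{q_0}\sum_{j\ge1}\big(\Phi_j(t_j)-q_jb_{ij}\big).
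\]
This tends to 0 uniformly as $\eta'\to0$, since $q_0\ge\min Q_0>0$. Choose $\eta'$ so small that its absolute value is at most $1/(2N)$, and so that for $j\ge1$,
\begin{equation}
\label{eq:alpha}
\max Q_j\le\frac12,\qquad \max\alpha_j-\min\alpha_j\le\frac{H-h\theta}{h}.
\end{equation}
Then every $b_{i0}$, including the special victim's, is within $1/2$ of $t_0/N$, and so lies in $[1,4]$. All the bids are continuous in $p$.

The next lemma describes everything that a deviation can achieve.

\begin{lemma}
\label{lem:deviation}
Let $s\in S$. Suppose bidder $i$ submits any bid, the others bid as above, and $p$ clears the market. Let $q,t,\rho$ be computed from $p$. Then
\[
p_0\ge\theta+\rho-q_0>0,\qquad p_j\ge1-q_j>0\quad(j\ge1).
\]
Moreover, with $b_i$ denoting her original bid, the bundle $x=b_i(p)+s-t$ is nonnegative, and her utility is at most $v_i(x)-p\cdot x$.
\end{lemma}

\begin{proof}
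If $p_j=C$, then $q_j=\min Q_j$ and $t_j=\min J_j$. If $t_j=\max J_j$, the others demand at least $t_j-4>s_j$ of good $j$. This forces $p_j=C$, a contradiction. Hence $q_j<\max Q_j$ for every $j$, which gives the price bounds.

All goods therefore sell out. If $p_j<C$, bidder $i$ receives exactly $x_j$ of good $j$. If $p_j=C$, she receives at least $x_j$, and $x_j\ge s_j-\min J_j>0$. Giving up the excess does not lower her utility.
\end{proof}

\subsection{The Equilibrium}

\begin{pfof}{Theorem~\ref{thm:exact}}
Fix $s\in S$ with $s_j\notin\theta\Z$ for $1\le j\le h$, and let $q^s=\nabla\Phi(s)$.

\smallskip\noindent\textbf{Prices.}
By Lemma~\ref{lem:deviation}, clearing prices for the original profile are positive, so $t\ge s$. Then no price equals $C$, so $t=s$. Since $s$ avoids the kinks, $q=q^s$, $\rho=0$ and $\gamma=\lfloor s\rfloor$. Each $q_j^s$ is interior to $Q_j$, so $p=c-q^s$. This proves (i).

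Every bidder receives between 1 and 4 units of good 0, and at most 4 units of each other good. By~\eqref{eq:identity}, the utilities are:
\begin{align*}
\text{dealer:}\quad&\Phi(s),\\
\text{victim with offset $o$:}\quad&H-W_o(s)+\Phi(s),\\
\text{special victim:}\quad&H-\textstyle\sum_{j\ge1}(s_j-\lfloor s_j\rfloor)+\Phi(s)+\alpha(q^s).
\end{align*}

\smallskip\noindent\textbf{Deviations.}
Now let $p,q,t,\gamma,\rho,x$ arise from a deviation by bidder $i$, as in Lemma~\ref{lem:deviation}. Since $q$ is a subgradient of $\Phi$ at $t$, identity~\eqref{eq:identity} gives, for a non-special bidder,
\begin{equation}
\label{eq:tangent}
q\cdot x=\Phi(t)+q\cdot(s-t)\le\Phi(s).
\end{equation}
For the special victim it gives $q\cdot x\le\Phi(s)+\alpha(q)$.

A dealer values $x$ at no more than $c\cdot x$, and she pays at least $(c-q)\cdot x$. By~\eqref{eq:tangent}, she does not gain.

A victim's utility is at most
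\begin{equation}
\label{eq:victim}
H\min\{x_0,1\}-\rho x_0-\sum_{j\ge1}x_j+q\cdot x\ \le\ H-\rho-\sum_{j\ge1}x_j+q\cdot x .
\end{equation}
Suppose she is ordinary, with offset $o$. If $\rho=H$, then~\eqref{eq:victim} is at most $\Phi(s)$, which is no gain because $W_o(s)\le H$. If $\rho<H$, then $\kappa=t-\ell_o(t,\gamma)$ lies in $K+o$, by~\eqref{eq:grid} and Lemma~\ref{lem:levy}(ii). Also $(x_1,\dots,x_h)=s-\kappa\ge0$. Lemma~\ref{lem:levy}(iii) gives $\sum_{j\ge1}x_j\ge W_o(s)$, so again she does not gain.

Suppose she is special. If $\rho=H$, then by~\eqref{eq:alpha} the bound~\eqref{eq:victim} is at most $\Phi(s)+\alpha(q^s)+H-h\theta$, which is no gain. If $\rho<H$, then $\gamma\in\Gamma$ and $(x_1,\dots,x_h)=s-\gamma\ge0$. So $\gamma\le\lfloor s\rfloor$, and $x_j\ge s_j-\lfloor s_j\rfloor$ for $j\ge1$. Each such $q_j$ lies in the interval of the cell starting at $\gamma_j$, or in an adjacent third of a gap. That cell is not to the right of the cell containing $s_j$. Now $\alpha_j$ is nondecreasing, and on the first third of a gap it rises linearly by at most $H/h$ while $\rho_j$ rises linearly by 1. Hence
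\[
\alpha_j(q_j)\le\alpha_j(q_j^s)+\frac Hh\rho_j .
\]
Summing gives $\alpha(q)\le\alpha(q^s)+\rho$, and~\eqref{eq:victim} shows that she does not gain. This proves (ii).

\smallskip\noindent\textbf{Welfare.}
The victims receive at least $na_j$ of each good $j\ge1$, which leaves at most $4\theta n$ for the dealers. So the welfare is at most
\[
(n+1)H+3\theta N+4h\theta n\le(n+1)\big(H+(4h+6)\theta\big).
\]
Instead, give each victim one unit of good 0, and divide goods $1,\dots,h$ equally among the dealers. Since $(n+1)a_j\le s_j\le4n$, this has welfare at least $(n+1)(H+|a|)$. The ratio is at least $\Lambda>r$, which proves (iii).
\end{pfof}

\section{Rational Bids}
\label{sec:rational}

A rational bid cannot vary the composition of its bundle arbitrarily with prices. It can, however, vary the size of the bundle.

\begin{lemma}
\label{lem:scale}
Let $\phi$ be twice continuously differentiable on $[0,C+1]^m$, with positive gradient and negative definite Hessian. Let $\beta$ be a positive Lipschitz function on $[0,C]^m$. Then $b(p)=\beta(p)\nabla\phi(p)$ is a rational bid.
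\end{lemma}

So dealers who specialize in different goods can together produce an essentially arbitrary aggregate demand. The victims will submit ordinary quasi-linear bids, and the dealers will steer them to their levies through the prices of some cheap auxiliary goods.

\subsection{The Auction and the Bids}

Given $r<2$, choose $h,T,R$ so that $\Lambda>r$ in~\eqref{eq:ratio}. To goods $0,\dots,h$ add a \emph{control good} $(o,j)$ for each $o\in O$ and $1\le j\le h$. Thus $m=1+h+hR^h$. In this section $g$ ranges over all goods and $j$ over $1,\dots,h$. Put $c_0=\theta$, $c_j=1$ and $c_{(o,j)}=\tau$, where $\tau=\theta/(hR^h)$.

Let $n$ be a multiple of $R^h$ with $\theta\tau n\ge2(H+2)$; in particular $\theta n>4$. There are $n$ victims with valuation~\eqref{eq:values}, divided equally among the offsets. For each good $g$ there are $n$ dealers with valuation $c_g\min\{x_g,4\}$. So $N=(m+1)n$.

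The intervals $I_j\subset J_j$ are as in Section~\ref{sec:exact}. For good 0 and the control goods, let $I_g=[2n,3n]$ and $J_g=[3n/2,7n/2]$. Each $J_g$ extends at least $\theta n$ beyond $I_g$ on both sides. Let $S=\prod_gI_g$.

Now fix the supply density and $\eps$. For $\zeta\in(0,\theta/4)$, call $s\in S$ \emph{typical} if each of $s_1,\dots,s_h$ is more than $2\zeta$ away from $\theta\Z$. Choose $\zeta$ so that $s$ is atypical with probability at most $\eps/(16mC)$. Then choose $\mu$ with
\[
0<\mu<\min\Big\{\zeta,\ \frac\tau4,\ \frac{\theta}{8m},\ \frac{\eps}{8m+16}\Big\}.
\]

\paragraph{Targets}
Each good has a target price $p_g^*$, which may depend on $p_1,\dots,p_h$. Its \emph{discount} $e_g$ and \emph{target demand} $t_g$ are
\[
e_g=p_g^*-p_g,\qquad t_g=\min J_g+(\max J_g-\min J_g)\,\big[e_g/\mu^3\big]_{[0,1]} .
\]
Set $p_j^*=1$, which determines $t_1,\dots,t_h$. Let $\gamma_j=\lfloor t_j\rfloor$, except that on each interval $[y,y+\zeta]$ with $y\in\theta\Z$, $\gamma_j$ rises linearly from $y-\theta$ to $y$. Let
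\[
\rho=H\max_j\big[2-\operatorname{dist}(t_j,\theta\Z)/\zeta\big]_{[0,1]} .
\]
Again $0\le t_j-\gamma_j\le\theta$, and~\eqref{eq:grid} holds. Write $\ell_{oj}$ for the $j$-th coordinate of $\ell_o(t,\gamma)$. The remaining target prices are
\[
p_0^*=\theta+\rho,\qquad p_{(o,j)}^*=\tau-\mu\ell_{oj}.
\]
All of these are Lipschitz functions of $p$, and every target price is less than $C$.

\paragraph{The victims' bids}
A victim with offset $o$ submits the quasi-linear demand of the concave monotone valuation
\[
(C+1)\min\{x_0,1\}+\sum_jG\big(\min\{x_j,\ x_{(o,j)}/\mu,\ 1\}\big),\qquad G(y)=(1+\mu\tau)y-\frac{\mu^2y^2}2 .
\]
That is, she demands one unit of good 0, $y_{oj}$ units of good $j$, and $\mu y_{oj}$ units of good $(o,j)$, where
\begin{equation}
\label{eq:steer}
y_{oj}=\left[\frac{1+\mu\tau-p_j-\mu p_{(o,j)}}{\mu^2}\right]_{[0,1]}
=\left[\ell_{oj}+\frac{e_j}{\mu^2}+\frac{e_{(o,j)}}{\mu}\right]_{[0,1]} .
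\end{equation}
This bid is rational. Let $Y(p)$ be the total demand of the victims.

\paragraph{The dealers' bids}
Let $d_g=\max\{\theta/2,\,(t_g-Y_g)/n\}$, which is less than 4. Let $w_g=1/(1+p_g)$, and define
\[
\phi_g(p)=p_g+\mu\sum_{g'}\ln(1+p_{g'}),\qquad \beta_g=d_g-\frac{\mu w_g|d|}{1+\mu|w|}.
\]
Then $\beta_g$ is Lipschitz, and $\beta_g\ge\theta/2-4m\mu>0$. Each dealer for good $g$ bids $\beta_g\nabla\phi_g$, which is rational by Lemma~\ref{lem:scale}. Since $|\beta|=|d|/(1+\mu|w|)$, we have
\[
\sum_g\beta_g\nabla\phi_g=\beta+\mu|\beta|w=d .
\]
So the aggregate demand is $D=Y+nd\ge t$. A dealer asks for at most 4 units of her own good and at most $4\mu$ units of each other good.

\begin{lemma}
\label{lem:floor}
Let $s\in S$, and let $p$ clear the market after at most one bidder changes her bid. Then $e_g<\mu^3$ and $p_g\ge c_g-2\mu\ge\tau/2$ for every $g$. Moreover, the original bids satisfy $D(p)=t$.
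\end{lemma}

\begin{proof}
If $e_g\ge\mu^3$, the unchanged bids demand at least $\max J_g-4>s_g$ of good $g$. Then $p_g=C$, so $e_g<0$, a contradiction. The price bounds follow, since $p^*_g\ge c_g-\mu$.

By~\eqref{eq:steer}, $y_{oj}\le\ell_{oj}+2\mu$. Lemma~\ref{lem:levy}(i) then gives $Y_j\le n(a_j+\theta+2\mu)\le t_j-n\theta/2$. For the other goods, $Y_g\le n\le t_g-n/2$. Hence $nd=t-Y$.
\end{proof}

\subsection{The Approximate Equilibrium}

\begin{pfof}{Theorem~\ref{thm:rational}}
\textbf{Prices and welfare.}
Let $s\in S$, and let $p$ clear the market for the original bids. By Lemma~\ref{lem:floor} all prices are positive, so $t\ge s$. Hence every $e_g$ is positive, no price equals $C$, and $t=s$. These equations determine $p_1,\dots,p_h$, then the remaining targets, and then the remaining prices. So $p$ is unique.

By~\eqref{eq:steer}, $\ell_{oj}\le y_{oj}\le\ell_{oj}+2\mu$. The dealers therefore receive at most $4\theta n$ of each good $j$. Good 0 contributes at most $nH+3\theta n$ to the welfare, and the control goods contribute at most $3\theta n$. Thus $\SW\le n(H+(4h+6)\theta)$. Giving good 0 to the victims and each good $j$ to its dealers shows that $\OPT\ge n(H+|a|)$. So $\OPT\ge\Lambda\cdot\SW$.

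\smallskip\noindent\textbf{Deviations at a typical supply.}
Without a deviation, $\rho=0$, $\gamma=\lfloor s\rfloor$ and $p\le c$. A dealer then has utility at least $-4m\mu$, and a victim with offset $o$ has utility at least $H-W_o(s)-3h\mu$.

By Lemma~\ref{lem:floor}, a deviating dealer has utility at most $8\mu$. We claim that a deviating victim has utility at most $H-W_o(s)+(h+4)\mu$. Recall that $H-W_o(s)\ge0$. Let $p$ be any clearing prices after her deviation.

Suppose first that $e_g\le0$ for some $g$. Then the others demand at most $t_g=\min J_g$ of this good, and it sells out. She pays at least $\theta n\tau/2\ge H+2$, so her utility is at most 0.

Otherwise $0<e_g<\mu^3$ for every $g$, and all prices lie in $(0,C)$. She receives $x=b_i(p)+s-t$, where $b_i$ is her original bid. With $\kappa=t-\ell_o(t,\gamma)$, equation~\eqref{eq:steer} gives
\[
s_j-\kappa_j\le x_j\le s_j-\kappa_j+2\mu .
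\]
Her value, less her payment for good 0, is at most $H-\rho+4\mu$. This proves the claim if $\rho=H$. If $\rho<H$, then $\kappa\in K+o\subset\Gamma$. From $x\ge0$ we get $\kappa_j\le s_j+2\mu$. Since $s$ is typical and $\mu<\zeta$, it follows that $\kappa\le s$. By Lemma~\ref{lem:levy}(iii), she pays at least $(1-\mu)W_o(s)\ge W_o(s)-h\mu$ for goods $1,\dots,h$. The claim follows.

So at a typical supply no bidder gains more than $(4m+8)\mu\le\eps/2$.

\smallskip\noindent\textbf{Other supplies.}
Values are at most $4mC$, and so are payments under the original bids. A deviation therefore never gains more than $8mC$. Atypical supplies contribute at most $\eps/2$ to its expected gain.
\end{pfof}

\section{Welfare Guarantees}
\label{sec:upper}

Fix an $\eps$-equilibrium. Let $U_i$ be bidder $i$'s expected utility, let $p$ be the random equilibrium prices, and let $\bar p=\E p$. Then
\begin{equation}
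\label{eq:rev}
\SW=\sum_iU_i+\Rev,\qquad \Rev=\E[p\cdot s]\ge\bar p\cdot\E s-C\sigma .
\end{equation}
Write $\pi(z)$ for the expected prices that the mechanism chooses when the excess demand function is $z$.

For any measurable $F\ge0$ and any $x\in[0,k]^m$, Assumption~\ref{ass:smooth} gives
\begin{equation}
\label{eq:shift}
\E_sF(s-x)=\int F(t)f(t+x)\,dt\le\E_sF(s)+\int F f^* .
\end{equation}
In particular, for any aggregate bid $D$,
\begin{equation}
\label{eq:order}
\E_s\big[x\cdot\pi(D+x-s)\big]\le\E_s\big[x\cdot\pi(D-s)\big]+\frac{mkC}L .
\end{equation}

Fix an optimal allocation rule that uses bundles in $[0,k]^m$ and gives nothing to bidders with the zero valuation. Bidder $i$ privately draws fresh copies of the supply and of the other valuations. Let $X_i$ be her optimal bundle for these draws and her actual valuation. The $X_i$ are mutually independent, each is independent of the supply and of the other bidders' bids, and
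\begin{equation}
\label{eq:resample}
\sum_i\E v_i(X_i)=\OPT,\qquad\sum_i\E X_i\le\E s .
\end{equation}

\begin{pfof}{Theorem~\ref{thm:upper}}
\textbf{Parts (ii) and (iii).}
Let $\bar p^{\,i}=\E\,\pi(D-b_i-s)$ be the expected prices when bidder $i$ bids zero. Suppose she replaces her bid by the market order $X_i$. Rationing cannot hurt her, so~\eqref{eq:order} and independence give
\[
U_i\ge\E v_i(X_i)-\E X_i\cdot\bar p^{\,i}-\frac{mkC}L-\eps .
\]
Summing over $i$ and using~\eqref{eq:rev} and~\eqref{eq:resample},
\begin{equation}
\label{eq:pivot}
\SW\ge\OPT-k\sum_{i,j}\max\{\bar p^{\,i}_j-\bar p_j,0\}-\frac{mkCN}L-C\sigma-N\eps .
\end{equation}

With one good, the lowest clearing price is the least $p$ with $D(p)\le s$, or $C$ if there is none. Removing a bid cannot raise it. So the sum in~\eqref{eq:pivot} vanishes, which proves (iii).

For (ii), let $A_i$ be the indicator that bidder $i$ is absent, and let $\delta_i=\E A_i\ge\delta$. By independence, $\bar p^{\,i}=\E[p\mid A_i=1]$. Hence $\operatorname{Cov}(p_j,A_i)=\delta_i(\bar p^{\,i}_j-\bar p_j)$. A bidder with $\delta_i=1$ has $\bar p^{\,i}=\bar p$ and can be ignored. The other variables $A_i-\delta_i$ are orthogonal and have variance at most $\delta_i$. By Bessel's inequality,
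\[
\sum_i\delta_i(\bar p^{\,i}_j-\bar p_j)^2\le\operatorname{Var}(p_j)\le C^2 .
\]
The Cauchy--Schwarz inequality gives $\sum_i|\bar p^{\,i}_j-\bar p_j|\le C\sqrt{N/\delta}$. Substituting in~\eqref{eq:pivot} proves (ii).

\smallskip\noindent\textbf{Part (i).}
Now a bidder may be punished for withdrawing her bid. So let her keep it and add a market order, bidding $b_i+X_i$. The resulting prices $p'$ are distributed as they would be for the original bids and supply $s-X_i$. Let $\lambda_j$ be the fraction of the demand for good $j$ that is served. It is less than 1 only if $p'_j=C$. By monotonicity of $v_i$ and the bound on marginal values, her utility is at least
\begin{equation}
\label{eq:add}
v_i(X_i)-p'\cdot X_i-\sum_jp'_j\lambda_jb_{ij}(p') .
\end{equation}
We bound the two payment terms in expectation, summed over $i$.

By~\eqref{eq:order}, the first totals at most $\E[p\cdot\sum_iX_i]+mkCN/L$. Each coordinate of $\sum_iX_i$ has standard deviation at most $k\sqrt N$. By~\eqref{eq:rev} and~\eqref{eq:resample}, the total is therefore at most
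\[
\Rev+C\sigma+mkC\sqrt N+\frac{mkCN}L .
\]

For the second, condition on the bids and on all the $X_i$. For $t\in\R^m$ let $\hat t_j=[t_j+k]_{[0,kN]}$, and define
\[
F_i(t)=\E\sum_jp'_j\,\hat t_j\,\frac{b_{ij}(p')}{D_j(p')} ,
\]
where $p'$ is the mechanism's choice for excess demand $D-t$, and $0/0=0$. When $t=s-X_i$ we have $\lambda_jD_j(p')\le s_j\le\hat t_j$. So, given $s$, the expected second payment in~\eqref{eq:add} is at most $F_i(s-X_i)$. Also
\[
\sum_iF_i(t)\le\pi(D-t)\cdot\hat t\le mkCN .
\]
Apply~\eqref{eq:shift} to each $F_i$, sum over $i$, and remove the conditioning. The second payments total at most
\[
\E[p\cdot(s+k\one)]+\frac{mkCN}L\le\Rev+mkC+\frac{mkCN}L .
\]

The equilibrium condition now gives
\[
\sum_iU_i+2\Rev\ge\OPT-C\sigma-2mkC\Big(\frac NL+\sqrt N\Big)-N\eps .
\]
Each bidder can also bid zero, so $\sum_iU_i\ge-N\eps$. Adding the two inequalities yields $2\SW\ge\OPT-2\Delta$.
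\end{pfof}

\paragraph{Comparison with the argument of~\cite{ColeTao}}
A deviation has two steps: the old bid is removed, and a new one is inserted. Supply noise controls the second step for market orders, by~\eqref{eq:order}. For the first step, Cole and Tao use the fact that removing a gross substitutes bid cannot raise the minimum Walrasian prices. Inequality~\eqref{eq:pivot} shows that this step is the only possible source of inefficiency in a large sequence of auctions. Theorem~\ref{thm:exact} shows that supply noise does not control it. Removing a bid shifts the supply by an amount that depends on prices, and hence on the supply itself, and such a shift can change the distribution of prices completely.

\appendix
\section{Omitted Proofs}

\subsection{Proof from Section~\ref{sec:results}}

\begin{pfof}{Observation~\ref{obs:attendance}}
Take $k=1$, $C=2$ and $s=n\one$. There are $4n$ \emph{bundle bidders} with valuation $\min\{1,x_1,\dots,x_m\}$. For each good $j$ there are also $4n$ bidders with valuation $\min\{1,x_j\}$, who bid zero. Everyone is absent with probability $1/2$. A bundle bidder bids $\chi(|p|)\one$, where $\chi$ equals 1 on $[0,1]$, equals 0 beyond $1+e^{-n}$, and is linear in between. Then every utility is at least $-e^{-n}$, and $\SW\le n$, whereas $\OPT\ge(1-o(1))mn$.

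With probability $1-e^{-\Omega(n)}$, at least $n+2$ bundle bidders attend. In this event, consider any deviation by one bidder. The clearing prices satisfy $|p|>1$, since otherwise goods priced below the ceiling would be overdemanded. The others demand $y\one$ for some $y$. If some price equals $C$, then $y=0$, and the deviator pays at least $2n$. Otherwise she receives at most $n-y$ of every good, and exactly $n-y$ of every good with a positive price. She then pays $|p|(n-y)$, which is at least her value. In both cases her utility is at most 0. Outside this event it is at most 1.
\end{pfof}

\subsection{Proof from Section~\ref{sec:exact}}

\begin{pfof}{Lemma~\ref{lem:levy}}
Let $\{x\}$ denote the vector of ordinary fractional parts of $x$. For $\gamma\in\Gamma$, let $\omega(\gamma)$ be the vector of least norm among $\{\gamma-\frac uT\one\}$, $0\le u<T$, with ties broken toward the least $u$. The function $\omega$ is $\Z^h$-periodic, its values lie in $\Gamma\cap[0,1-\theta]^h$, and $\gamma-\omega(\gamma)\in K$. Extend $\omega$ to $\R^h$ by multilinear interpolation on the cubes of the grid $\Gamma$. Define
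\[
\ell_o(t,\gamma)=t-\gamma+\omega(\gamma-o),\qquad a=R^{-h}\sum_{o\in O}\omega(o).
\]
These have the stated ranges, $\ell_o$ is Lipschitz, and (ii) is immediate. By periodicity, the average of $\omega(\gamma-o)$ over $o\in O$ equals $a$ for $\gamma\in\Gamma$. By interpolation it equals $a$ for all $\gamma$, which gives (i).

Since $o$ and $\frac uT\one$ lie in $\Gamma$, we have $s-\lfloor s\rfloor+\{\lfloor s\rfloor-o-\frac uT\one\}=\{s-o-\frac uT\one\}$. Hence
\[
W_o(s)=\min_{0\le u<T}\Big|\Big\{s-o-\frac uT\one\Big\}\Big| .
\]
For real $y$, the numbers $\{y-u/T\}$ lie one in each of the intervals $[u'/T,(u'+1)/T)$, $0\le u'<T$. Their average is thus at most $(T+1)/(2T)$, so $W_o(s)\le H$. If $\kappa\in\Z^h+o+\frac uT\one$ and $\kappa\le s$, then $s-\kappa\ge\{s-o-\frac uT\one\}$. This gives (iii).

For (iv), let $o$ be uniform on $O$. For each $u$, the norm $|\{o-\frac uT\one\}|$ is a sum of $h$ independent variables in $[0,1]$, each with mean $(1-\theta)/2$. Let $V_u$ be $h(1-\theta)/2$ minus this norm. Hoeffding's lemma gives $\E e^{\lambda V_u}\le e^{\lambda^2h/8}$ for $\lambda>0$. By Jensen's inequality, $\E\max_uV_u\le(\ln T)/\lambda+\lambda h/8$. Taking the infimum over $\lambda$ gives $\E\max_uV_u\le\sqrt{(h\ln T)/2}$. Finally, $|a|=h(1-\theta)/2-\E\max_uV_u$.
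\end{pfof}

\subsection{Proof from Section~\ref{sec:rational}}

\begin{pfof}{Lemma~\ref{lem:scale}}
Extend $\beta$ to $P=[0,C+1]^m$ by composing it with the projection onto $[0,C]^m$. For a large constant $A$, define
\[
U(x,y)=\min_{q\in P}\ e^{A\phi(q)}\left(\frac{A\,(q\cdot x+y)}{\beta(q)}-1\right).
\]
This is a minimum over a compact family of affine functions, each nondecreasing in $x$ and strictly increasing in $y$. So $U$ is continuous, concave and has the required monotonicity.

Fix $p\in[0,C]^m$. Taking $q=p$ shows that $U(x,-p\cdot x)\le-e^{A\phi(p)}$ for every $x$. We show that $x=b(p)$ attains this bound. For $q\in P$, put $\lambda=\beta(p)/\beta(q)$ and $u=A(\phi(q)-\phi(p))$. We need
\begin{equation}
\label{eq:afriat}
A\lambda\,\nabla\phi(p)\cdot(q-p)-1+e^{-u}\ge0 .
\end{equation}
There are positive constants $c_1,c_2,c_3$, independent of $p,q,A$, such that
\[
\nabla\phi(p)\cdot(q-p)\ge\phi(q)-\phi(p)+c_1|q-p|^2,\qquad \lambda\ge c_2,\qquad|\lambda-1|\le c_3|q-p| .
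\]
Minimizing over $u$, and then using $\ln\lambda\le\lambda-1$,
\[
\lambda u-1+e^{-u}\ge\lambda-1-\lambda\ln\lambda\ge-(\lambda-1)^2 .
\]
So the left side of~\eqref{eq:afriat} is at least $(Ac_1c_2-c_3^2)|q-p|^2$, which is nonnegative for large $A$.

Now let all prices be positive, so that $p$ is interior to $P$, and let $x$ be any maximizer. Then the function
\[
q\mapsto e^{A\phi(q)}\left(\frac{A\,(q-p)\cdot x}{\beta(q)}-1\right)
\]
has a minimum at $q=p$. It is differentiable there, because $\beta$ is continuous and $(q-p)\cdot x$ vanishes at $p$. Its gradient at $p$ is $Ae^{A\phi(p)}\big(x/\beta(p)-\nabla\phi(p)\big)$. This must vanish, so $x=b(p)$.
\end{pfof}

\end{document}
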